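# On the Effective Weight in Extended Balanced Truncation with Scalar Frequency Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which weight is actually enforced by the block-diagonal Gramians of frequency-weighted extended balanced truncation. For stable multivariable plants with stable scalar weights, we describe the feasible Gramians by an explicit *effective weight*. The description is exact up to a factor of four in each weight, whatever the orders of the plant and the weights. The known error bound remains true with the larger effective weights. For one-sided weighting, we determine the largest gain over generalized balanced truncation up to an absolute constant. In the continuous-time Tustin scheme, the effective weight at frequency $\nu$ is smallest for the sampling time $2/\nu$. For every strictly proper weight, this minimum decays asymptotically at only 10 dB per decade.

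## 1. Introduction

Balanced truncation reduces a linear plant by diagonalizing two Gramians and discarding the states on which both are small. In the frequency-weighted (FW) version, filters specify where the approximation should be accurate. This paper studies how much of that specification reaches the Gramians.

FW balanced truncation goes back to Enns (1984). His weighted singular values do not bound the error by any fixed multiple of their tail sum (Van Gestel et al., 2001). Such a bound is available for block-diagonal solutions of Lyapunov inequalities (LIs) (Zhou et al., 1995; Oh and Kim, 2002).

Sandberg (2010) moved the block structure to the slack variables of the extended LIs of de Oliveira et al. (2002). Borja et al. (2023) treated extended balancing in continuous time (CT). The closest work is Anand and Sandberg (2025). They apply extended LIs to FW plants in discrete time (DT), and in CT through a Tustin transformation whose sampling time is found by a scan. They prove that the extended bound is never worse than the generalized one. They also observe that it is conservative, and leave the cause open.

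These results give feasibility and upper bounds on the error. We are not aware of a description of how the feasible extended Gramians depend on the weights. For stable plants and stable scalar weights, we make the following contributions.

1. We assign to each weight $w$ an explicit function $w^\sharp\ge|w|$ that describes the feasible extended Gramians of every plant, up to a factor of four in $w^\sharp$ (Theorem 3).
2. We strengthen the bound of Anand and Sandberg by replacing each weight with its effective weight. No continuous function that exceeds their product by more than a factor of 16 can be used for all plants (Theorem 4).
3. We bound the largest gain over generalized balanced truncation from both sides. The bounds match up to a constant for one-sided or equal weights (Theorem 5).
4. In CT, we find the sampling time that minimizes the effective weight at a given frequency, its high-frequency decay for strictly proper weights, and the limits of the optimal bound for extreme sampling times (Theorem 6).

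*Outline:* Section 2 states the problem. Section 3 presents the effective weight, and Section 4 discusses its consequences. Section 5 gives examples and Section 6 concludes. All proofs are in the appendix.

*Notation:* $\mathbb T$ is the unit circle and $\mu$ is its normalized arc length. The norms $\|w\|_2$ and $\|w\|_\infty$ are taken on $(\mathbb T,\mu)$. We write $\operatorname{He}(M)=M+M^*$ and $a_+=\max(a,0)$. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Eigenvalues $\lambda_k$ are in nonincreasing order.

## 2. Problem description

Let $G(z)=D+C(zI-A)^{-1}B$ be a DT plant with $n$ states, $m$ inputs and $p$ outputs. The weights $W_i$ and $W_o$ have realizations $(A_i,B_i,C_i,D_i)$ and $(A_o,B_o,C_o,D_o)$, which need not be minimal. The following is assumed throughout.

**Assumption 1.** All realizations are real, and $A,A_i,A_o$ are Schur stable. Moreover $W_i=w_iI_m$ and $W_o=w_oI_p$, where the scalar functions $w_i,w_o$ are not identically zero. ◁

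The weighted plant has the matrices

$$
\tilde A=\begin{bmatrix}A_o&\ast&B_oC\\0&A_i&0\\0&BC_i&A\end{bmatrix},\quad
\tilde B=\begin{bmatrix}\ast\\B_i\\BD_i\end{bmatrix},\quad
\tilde C=\begin{bmatrix}C_o&\ast&D_oC\end{bmatrix}.\tag{1}
$$

The blocks marked $\ast$ carry the feedthrough of the plant. They are zero in the DT setting of Anand and Sandberg (2025), and our results hold whatever their values.

For a reduced order $0\le r<n$ and $P,Q\succeq0$, put

$$\gamma(P,Q)=2\sum_{k>r}\sqrt{\lambda_k(PQ)}.$$

This function is continuous and nondecreasing in each argument. Let $P_0,Q_0$ be the ordinary Gramians of $G$. Then $\gamma_0=\gamma(P_0,Q_0)$ is the classical unweighted bound.

### 2.1 Standard approaches

Generalized balanced truncation balances the plant blocks of solutions $\tilde P=\operatorname{diag}(P_{oi},P)$ and $\tilde Q=\operatorname{diag}(Q_{oi},Q)$ of

$$\tilde P-\tilde A\tilde P\tilde A^T\succ\tilde B\tilde B^T,\qquad \tilde Q-\tilde A^T\tilde Q\tilde A\succ\tilde C^T\tilde C.\tag{2}$$

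Let $\gamma_b^\star$ be the infimum of its bound $\gamma(P,Q)$. The following direct consequence of the Kalman–Yakubovich–Popov (KYP) lemma is our baseline.

**Proposition 1.** Symmetric matrices $P,Q$ are the plant blocks of block-diagonal solutions of (2) if and only if

$$P-APA^T\succ\|w_i\|_\infty^2BB^T,\qquad Q-A^TQA\succ\|w_o\|_\infty^2C^TC.$$

Hence $\gamma_b^\star=\|w_o\|_\infty\|w_i\|_\infty\gamma_0$. □

The generalized method thus sees only the peak of a scalar weight. The extended method uses instead

$$
\begin{bmatrix}\tilde P&\tilde A\tilde R&\tilde B\\ \tilde R\tilde A^T&2\tilde R-\tilde P&0\\ \tilde B^T&0&I\end{bmatrix}\succ0,\qquad
\begin{bmatrix}2\tilde N-\tilde Q&\tilde N\tilde A&0\\ \tilde A^T\tilde N&\tilde Q&\tilde C^T\\0&\tilde C&I\end{bmatrix}\succ0.\tag{3}
$$

All four unknowns are real symmetric. Here $\tilde R=\operatorname{diag}(R_{oi},R)$ and $\tilde N=\operatorname{diag}(N_{oi},N)$, while $\tilde P,\tilde Q$ are unstructured.

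Let $\mathcal R$ and $\mathcal N$ be the sets of feasible plant blocks $R$ and $N$. Their elements are positive definite. The model $G_r$ keeps the first $r$ states in coordinates where $R=N=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ and $\sigma_1\ge\dots\ge\sigma_n$. Let $\gamma_{eb}^\star$ be the infimum of $\gamma(R,N)$ over $\mathcal R\times\mathcal N$. Anand and Sandberg (2025) show that

$$\|W_o(G-G_r)W_i\|_\infty\le\gamma(R,N),\qquad \gamma_{eb}^\star\le\gamma_b^\star.\tag{4}$$

Our problem is to find what replaces the peak $\|w\|_\infty$ of Proposition 1 for the sets $\mathcal R$ and $\mathcal N$.

## 3. The effective weight

Let $w$ be a weight as in Assumption 1. Its *effective weight* $w^\sharp(\zeta)$ at $\zeta\in\mathbb T$ is the smallest $\lambda>0$ such that

$$\int_{\mathbb T}\frac{(|w(z)|-\lambda)_+^2}{|z-\zeta|^2}\,d\mu(z)\le\lambda^2.\tag{5}$$

It depends only on the magnitude of $w$ and can be computed by bisection. Informally, the part of $|w|$ above the level $\lambda$ leaks to $\zeta$ by an inverse-square law. The kernel is that of the local Dirichlet integral (Richter and Sundberg, 1991).

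**Lemma 2.** The function $w^\sharp$ is well defined and continuous, $w^\sharp(\bar\zeta)=w^\sharp(\zeta)$, and

$$\max\{|w(\zeta)|,\tfrac13\|w\|_2\}\le w^\sharp(\zeta)\le\|w\|_\infty.\qquad\square$$

For a positive function $\phi$ on $\mathbb T$, define two sets of real symmetric matrices:

$$
\begin{aligned}
\mathcal R[\phi]&=\{R:\ \operatorname{He}((I-\bar\zeta A)R)\succ\phi(\zeta)^2BB^T\ \text{ for all }\zeta\in\mathbb T\},\\
\mathcal N[\phi]&=\{N:\ \operatorname{He}(N(I-\bar\zeta A))\succ\phi(\zeta)^2C^TC\ \text{ for all }\zeta\in\mathbb T\}.
\end{aligned}\tag{6}
$$

These conditions involve no filter states, and $\phi$ enters one frequency at a time. We can now state the main result.

**Theorem 3.** Under Assumption 1,

$$\mathcal R[4w_i^\sharp]\subseteq\mathcal R\subseteq\mathcal R[w_i^\sharp],\qquad
\mathcal N[4w_o^\sharp]\subseteq\mathcal N\subseteq\mathcal N[w_o^\sharp].\qquad\square$$

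Since $\mathcal N[4\phi]=16\,\mathcal N[\phi]$, and likewise for $\mathcal R$, the infimum of $\gamma$ over $\mathcal R[w_i^\sharp]\times\mathcal N[w_o^\sharp]$ lies between $\gamma^\star_{eb}/16$ and $\gamma_{eb}^\star$. This holds for every plant and every $r$.

The right inclusions show that the leakage in (5) is unavoidable. The left inclusions show that the filter block causes no other loss beyond a constant. They require one filter block that works at all frequencies at once, which we obtain from a weighted von Neumann inequality (Lemma 8).

Theorem 3 implies that the bound (4) certifies more than it states.

**Theorem 4.** Under Assumption 1, for all $R\in\mathcal R$, $N\in\mathcal N$ and $\zeta\in\mathbb T$,

$$w_o^\sharp(\zeta)\,w_i^\sharp(\zeta)\,\|G(\zeta)-G_r(\zeta)\|\le\gamma(R,N).\tag{7}$$

Conversely, fix the weights. Suppose that a continuous function $\varphi$ can replace $w_o^\sharp w_i^\sharp$ in (7) for all stable plants, all feasible pairs and all $r$. Then $\varphi\le16\,w_o^\sharp w_i^\sharp$. □

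In particular, $\|G-G_r\|_\infty\le9\gamma(R,N)/(\|w_o\|_2\|w_i\|_2)$. The weighted bound therefore also pays for the error in the stopbands, even at zeros of the weights.

**Remark 1.** For a matrix-valued $W_o$, the proof of the right inclusion still gives $x^*\operatorname{He}(N(I-\bar\zeta A))x>|W_oCx|^\sharp(\zeta)^2$ whenever $W_oCx\not\equiv0$. Here (5) is applied to $z\mapsto|W_o(z)Cx|$. We do not prove a converse in that case. ◁

## 4. Discussion

We first quantify the comparison $\gamma_{eb}^\star\le\gamma_b^\star$, and then turn to the CT scheme.

### 4.1 Gain over generalized balanced truncation

Fix the weights. Let $\Gamma$ be the supremum of $\gamma_b^\star/\gamma_{eb}^\star$ over all stable plants and all $r$ with $\gamma_0>0$.

**Theorem 5.** Under Assumption 1, with minima taken over $\mathbb T$,

$$\gamma_{eb}^\star\ge\tfrac12(\min w_o^\sharp)(\min w_i^\sharp)\,\gamma_0\ge\tfrac1{18}\|w_o\|_2\|w_i\|_2\,\gamma_0,\tag{8}$$

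and

$$\frac{\|w_o\|_\infty\|w_i\|_\infty}{16\min(w_o^\sharp w_i^\sharp)}\le\Gamma\le\frac{2\|w_o\|_\infty\|w_i\|_\infty}{(\min w_o^\sharp)(\min w_i^\sharp)}.\tag{9}$$

If one weight is constant, or if $|w_o|=|w_i|$ on $\mathbb T$, the two sides of (9) differ by a factor of 32. □

The floor (8) holds for all feasible Gramians. It cannot be lowered by replacing the alternating minimization of Anand and Sandberg with a global solver.

### 4.2 Continuous-time extended balanced truncation

Now let the plant $(A_c,B_c,C_c,D_c)$ and the nonzero scalar weights be real CT systems with Hurwitz state matrices. For a sampling time $t>0$, put $E=I-\frac t2A_c$. The Tustin transform is

$$A=2E^{-1}-I,\quad B=tE^{-1}B_c,\quad C=C_cE^{-1},\quad D=D_c+\tfrac t2C_cE^{-1}B_c.$$

The CT scheme of Anand and Sandberg applies (3), after a congruence, to the Tustin transform of the weighted plant. Block inversion shows that this transform has the form (1), built from the transforms of the three factors. The preceding results therefore apply.

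Write $w_t^\sharp(\nu)$ for the effective weight of the transformed $w$ at $\zeta=(2+jt\nu)/(2-jt\nu)$. Put $\|w\|_{H_2}^2=\frac1{2\pi}\int_{\mathbb R}|w(j\omega)|^2d\omega$.

**Theorem 6.** In this setting, $w_t^\sharp(\nu)$ is the smallest $\lambda>0$ with

$$\Big(\frac1t+\frac{t\nu^2}{4}\Big)\frac1{2\pi}\int_{\mathbb R}\frac{(|w(j\omega)|-\lambda)_+^2}{(\omega-\nu)^2}\,d\omega\le\lambda^2.\tag{10}$$

Moreover:

1. For every weight and every $\nu>0$, the choice $t=2/\nu$ minimizes $w_t^\sharp(\nu)$.
2. If $w$ is strictly proper, then $\sqrt\nu\,\min_{t>0}w_t^\sharp(\nu)\to\|w\|_{H_2}$ as $\nu\to\infty$.
3. The value $\gamma_b^\star$ does not depend on $t$, and $\gamma_{eb}^\star(t)\to\gamma_b^\star$ both as $t\to0$ and as $t\to\infty$. □

Part 1 suggests placing $2/t$ at the frequency of a mode that the weight is meant to suppress. Part 2 limits the asymptotic roll-off to 10 dB per decade, even if $t$ is tuned separately for each frequency. Part 3 shows that the advantage of the extended bound disappears at both ends of a scan over $t$.

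## 5. Examples

Both examples are worked analytically.

**Example 1 (unbounded gain).** Let $w_i=1$ and $w_o(z)=(1-a)/(z-a)$ with $0<a<1$. Then $\|w_o\|_\infty=1$ and $\|w_o\|_2^2=(1-a)/(1+a)$.

For $\operatorname{Re}z\le0$ we have $|w_o(z)|\le1-a\le\|w_o\|_2$. For $\operatorname{Re}z>0$ we have $|z+1|^2\ge2$. Hence $\lambda=\|w_o\|_2$ satisfies (5) at $\zeta=-1$. Lemma 2 and Theorem 5 give

$$\frac1{16}\sqrt{\frac{1+a}{1-a}}\le\Gamma\le6\sqrt{\frac{1+a}{1-a}}.$$

The gain is at most 2 without weights. Here it grows like the square root of the dynamic range $(1+a)/(1-a)$ of the filter. □

**Example 2 (a steeper filter does not help).** Let $w_i=1$, and let $w_o$ be the CT Butterworth filter with $|w_o(j\omega)|^2=2/(1+\omega^{2q})$. Then $|w_o(j\omega)|\ge1$ on $[-1,1]$. For $\nu=10$, $\lambda=0.15$ and any $t$, the left side of (10) is at least

$$\frac{10}{99\pi}\,0.85^2>0.023>\lambda^2.$$

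The effective weight at $\nu=10$ thus exceeds $0.15$ for all $q$ and $t$, although $|w_o(j10)|<\sqrt2\cdot10^{-q}$.

Now discard the stopband resonance $G_c(s)=2\varepsilon s/(s^2+2\varepsilon s+100)$, that is, take $r=0$. The reduced model is the constant $G_c(2/t)\in(0,\varepsilon/10)$, and $G_c(j10)=1$. By Theorem 4, every feasible bound is at least $0.15(1-\varepsilon/10)$. The true weighted error tends to $|w_o(j10)|$ as $\varepsilon\to0$, uniformly in $t$. For small $\varepsilon$, every feasible bound therefore overestimates the error by more than $10^{q-1}$, at every sampling time. □

## 6. Conclusions

For scalar weights, extended balanced truncation enforces the effective weight (5), up to a factor of four. This identifies the conservatism caused by the filter block, bounds the gain over generalized balanced truncation, and explains the role of the sampling time. We have not optimized the constants. It remains open to extend the left inclusions of Theorem 3 to matrix-valued weights, and to close the gap in (9) for two unrelated weights.

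## Appendix A. Proof of Proposition 1

Transposing (1) exchanges the two weights, and exchanges reachability with observability. Here and in Appendix C it therefore suffices to treat observability. We write the state of (1) as $(x_o,x_i,x)$ and fix a real $X_i\succ0$ with $X_i\succ A_i^TX_iA_i$.

We use the strict KYP lemma (Rantzer, 1996), which needs no controllability. Let $F,H$ be real, with $F$ Schur stable, and let $\Theta(\xi,\eta)$ be a Hermitian form with real coefficients. Then the following are equivalent.

- $\Theta((\zeta I-F)^{-1}H\eta,\eta)>0$ for all $\zeta\in\mathbb T$ and all complex $\eta\ne0$.
- For some real symmetric $X$, the form $\Theta(\xi,\eta)+\xi^*X\xi-(F\xi+H\eta)^*X(F\xi+H\eta)$ is positive definite.

Let $Q_o$ be the leading block of $Q_{oi}$. On the subspace $x_i=0$, the second inequality in (2) says that

$$x_o^*Q_ox_o-(A_ox_o+B_oCx)^*Q_o(A_ox_o+B_oCx)+x^*(Q-A^TQA)x-|C_ox_o+D_oCx|^2$$

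is positive definite. Conversely, if this form is positive definite, then $\operatorname{diag}(Q_o,\tau X_i,Q)$ solves that inequality for large $\tau$. Indeed, $\tau$ enters only through the term $\tau x_i^*(X_i-A_i^TX_iA_i)x_i$.

By the KYP lemma with $F=A_o$ and $H=B_oC$, a suitable $Q_o$ exists exactly when $Q-A^TQA\succ|w_o(\zeta)|^2C^TC$ on $\mathbb T$. This is the stated condition. Its solutions dominate $\|w_o\|_\infty^2Q_0$ and come arbitrarily close to it, which gives the formula for $\gamma_b^\star$. ∎

## Appendix B. Proof of Lemma 2

Let $J(\lambda,\zeta)$ be the integral in (5). It is nonincreasing in $\lambda$, zero for $\lambda\ge\|w\|_\infty$, and infinite for $\lambda<|w(\zeta)|$. If $J\le\lambda^2$, then $|z-\zeta|\le2$ gives

$$\|w\|_2\le\lambda+\|(|w|-\lambda)_+\|_2\le\lambda+2\sqrt J\le3\lambda.$$

By Fatou's lemma, $J$ is jointly lower semicontinuous. Hence the smallest $\lambda$ exists, satisfies the stated bounds, and is lower semicontinuous in $\zeta$.

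Let $\lambda>w^\sharp(\zeta_0)$. Then $J(\lambda,\zeta_0)<\lambda^2$. Since $\lambda>|w(\zeta_0)|$, the numerator in (5) vanishes near $\zeta_0$, so $J(\lambda,\cdot)$ is continuous there. Thus $w^\sharp\le\lambda$ near $\zeta_0$, which proves upper semicontinuity. The symmetry follows from $|w(\bar z)|=|w(z)|$. ∎

## Appendix C. Proof of Theorem 3

### C.1 Elimination of the unstructured variable

For a Hermitian matrix $N_o$, define

$$\Phi_\zeta(x_o,v)=2\operatorname{Re}\,x_o^*N_o\big(x_o-\bar\zeta(A_ox_o+B_ov)\big)-|C_ox_o+D_ov|^2.$$

**Lemma 7.** A real symmetric $N$ belongs to $\mathcal N$ if and only if some real symmetric $N_o$ satisfies

$$\Phi_\zeta(x_o,Cx)+x^*\operatorname{He}(N(I-\bar\zeta A))x>0\tag{11}$$

for all $\zeta\in\mathbb T$ and all complex $(x_o,x)\ne0$.

*Proof.* By a Schur complement and a sign change, the second inequality in (3) says that

$$2\operatorname{Re}\,\eta^*\tilde N(\eta-\tilde A\xi)-|\tilde C\xi|^2+\xi^*\tilde Q\xi-\eta^*\tilde Q\eta$$

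is positive definite. By the KYP lemma with $F=0$ and $H=I$, such a $\tilde Q$ exists exactly when

$$\operatorname{He}(\tilde N(I-\bar\zeta\tilde A))\succ\tilde C^T\tilde C\quad\text{for all }\zeta\in\mathbb T.\tag{12}$$

(For $\tilde C=0$, this equivalence is essentially the numerical radius theorem of Ando, 1973.)

Restricting (12) to $x_i=0$ gives (11). Conversely, assume (11) and take $\tilde N=\operatorname{diag}(N_o,\tau X_i,N)$. Then $\tau$ enters (12) only through $\tau x_i^*\operatorname{He}(X_i(I-\bar\zeta A_i))x_i$, and

$$\operatorname{He}(X_i(I-\bar\zeta A_i))=X_i-A_i^TX_iA_i+(I-\bar\zeta A_i)^*X_i(I-\bar\zeta A_i)\succ0.$$

By compactness of $\mathbb T$, (12) holds for large $\tau$. ∎

### C.2 The right inclusion

Let (11) hold. Setting $x=0$ and averaging over $\zeta$ gives $N_o\succ0$. After a change of filter coordinates we may assume $N_o=I$.

Fix $\zeta\in\mathbb T$ and $x\ne0$, and put

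$$F=\bar\zeta A_o,\qquad b=\bar\zeta B_oCx,\qquad d=D_oCx.$$

By (11) with zero plant state, $\operatorname{He}(I-uF)-C_o^TC_o\succ0$ for all $u\in\mathbb T$. The matrix Fejér–Riesz theorem (Rosenblum, 1968) writes a positive matrix trigonometric polynomial as $M^*M$, where $M$ is a square matrix polynomial of no higher degree. Thus

$$\operatorname{He}(I-uF)-C_o^TC_o=M(u)^*M(u),\qquad M(u)=M_0+uM_1.\tag{13}$$

Define $g$ by $M(1)^*g=b+C_o^Td$, and put $\psi=|g|^2+|d|^2$. Then $\Phi_\zeta(x_o,Cx)=|M(1)x_o-g|^2-\psi$, so (11) gives

$$\psi<x^*\operatorname{He}(N(I-\bar\zeta A))x.\tag{14}$$

We next split the weight into a bounded part and a square-integrable part. Let $X=(I-uF)^{-1}$ and $z=\zeta\bar u$, so that $w_o(z)Cx=d+uC_oXb$. The identity $M(1)^*=uM(u)^*+(1-u)M_0^*$ yields

$$\bar u\,w_o(z)Cx=f_1(u)+(1-u)f_2(u),\tag{15}$$

where

$$f_1=d-C_oX\big(C_o^Td-uM(u)^*g\big),\qquad f_2=\bar ud+C_oXM_0^*g.$$

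*Bound on $f_1$.* Let $K=\begin{bmatrix}C_o\\M(u)\end{bmatrix}$. By (13), $K^*K=\operatorname{He}(X^{-1})$, so $I-KXK^*$ is unitary. The vector $f_1$ is the upper block of $(I-KXK^*)\begin{bmatrix}d\\-ug\end{bmatrix}$. Hence $|f_1(u)|^2\le\psi$.

*Bound on $f_2$.* Comparing coefficients in (13) gives

$$F=-M_0^*M_1,\qquad Y:=2I-M_0^*M_0=C_o^TC_o+M_1^*M_1\succeq0.$$

Now $M_0YM_0^*=I-(I-M_0M_0^*)^2\preceq I$. Therefore $F^*YF\preceq M_1^*M_1=Y-C_o^TC_o$, and iteration gives $\sum_{k\ge0}(F^*)^kC_o^TC_oF^k\preceq Y$. By Parseval's identity,

$$\int|f_2|^2d\mu=|d|^2+\sum_{k\ge0}|C_oF^kM_0^*g|^2\le|d|^2+g^*M_0YM_0^*g\le\psi.$$

Suppose $Cx\ne0$. Then $\psi>0$ by (15) and these two bounds. Put $\lambda=\sqrt\psi/|Cx|$. Since $|1-u|=|z-\zeta|$, equation (15) gives

$$(|w_o(z)|-\lambda)_+\le|z-\zeta|\,|f_2(u)|/|Cx|.$$

So $\lambda$ satisfies (5), and $w_o^\sharp(\zeta)^2|Cx|^2\le\psi$. This last inequality is trivial if $Cx=0$. Together with (14), it proves $N\in\mathcal N[w_o^\sharp]$. ∎

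### C.3 A weighted von Neumann inequality

For a weight $w$, the function $f(z)=w(1/z)$ is analytic near the closed unit disc, and $|f|=|w|$ on $\mathbb T$.

**Lemma 8.** Let $U=\operatorname{diag}(u_k)$ be unitary, let $\|T\|\le1$, and put $Z=(U+T)/2$ and $\Lambda=\operatorname{diag}(w^\sharp(u_k))$. Then $\|\Lambda^{-1}f(Z)\|\le15/4$.

*Proof.* By continuity we may assume $\|T\|<1$, so that $\|Z\|<1$. For $z\in\mathbb T$, put $L=I-\bar zZ$ and consider the classical operator Poisson kernel

$$\Pi(z)=\operatorname{He}(L^{-1})-I=(L^{-1})^*(I-Z^*Z)L^{-1}\succ0.$$

Its Fourier series shows that $\int\Pi\,d\mu=I$ and $\int f\,\Pi\,d\mu=f(Z)$. For vector functions $g$, define $\|g\|_\Pi^2=\int g^*\Pi g\,d\mu$.

*Step 1.* We claim that every $h\in L^2(\mu)$ satisfies

$$\|(I-zU^*)h\|_\Pi\le2\|h\|_2.\tag{16}$$

Fix $z$, and put $q=(I-zU^*)h$, $y=L^{-1}q$ and $\alpha=q^*\Pi q$. The parallelogram law gives

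$$|Zy|^2+|(Z-U)y|^2=\tfrac12(|Uy|^2+|Ty|^2)\le|y|^2.$$

Hence $\alpha=|y|^2-|Zy|^2\ge|(Z-U)y|^2$. Since $zU^*$ is unitary, $|q|^2=2\operatorname{Re}h^*q=2\operatorname{Re}h^*Ly$. Therefore

$$\alpha=2\operatorname{Re}q^*y-|q|^2=2\operatorname{Re}\big(\bar z\,h^*(Z-U)y\big)\le2|h|\sqrt\alpha.$$

So $\alpha\le4|h|^2$, and integration gives (16).

*Step 2.* Let $\theta=5/4$. Every $a>0$ satisfies

$$a=\theta e^{-|\log(a/\theta)|}+(a-\theta^2/a)_+,\qquad (a-\theta^2/a)_+\le\theta(a-1)_+.\tag{17}$$

The inequality holds because $\theta(a-1)-(a-\theta^2/a)=(2a-5)^2/(16a)$.

Let $x$ be a unit vector. Apply (17) in coordinate $k$ with $a=|w(z)|/\Lambda_{kk}$, ignoring the finitely many zeros of $w$. The two terms give a splitting $|w(z)|\Lambda^{-1}x=g_1(z)+g_2(z)$.

For $g_1$ we use the positive definiteness of $e^{-|\cdot|}$, a standard device for Schur multipliers (Bhatia and Parthasarathy, 2000). Its Fourier representation gives

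$$g_1(z)=\theta\int_{\mathbb R}\big(|w(z)|/\theta\big)^{j\tau}\,\Lambda^{-j\tau}x\;\frac{d\tau}{\pi(1+\tau^2)}.$$

For each $\tau$, the function $(|w|/\theta)^{j\tau}\Lambda^{-j\tau}x$ is a unimodular scalar times a constant unit vector, so its $\Pi$-norm is 1. Minkowski's inequality gives $\|g_1\|_\Pi\le\theta$.

For $g_2$, write $g_2=(I-zU^*)h$. By (17),

$$|h_k(z)|\le\theta\,\frac{(|w(z)|-\Lambda_{kk})_+}{\Lambda_{kk}\,|z-u_k|}\,|x_k|.$$

Definition (5) gives $\|h\|_2\le\theta$, and (16) gives $\|g_2\|_\Pi\le2\theta$.

*Step 3.* For unit vectors $x,y$, the Cauchy–Schwarz inequality yields

$$|x^*\Lambda^{-1}f(Z)y|=\Big|\int f\,x^*\Lambda^{-1}\Pi y\,d\mu\Big|\le\big\||w|\Lambda^{-1}x\big\|_\Pi\,\|y\|_\Pi\le3\theta=\tfrac{15}4.\qquad∎$$

### C.4 The left inclusion

We show that some real symmetric $N_o$ satisfies

$$\Phi_\zeta(x_o,v)+16\,w_o^\sharp(\zeta)^2|v|^2>0\quad\text{for all }\zeta\in\mathbb T,\ (x_o,v)\ne0.\tag{18}$$

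Every $N\in\mathcal N[4w_o^\sharp]$ then satisfies (11), and Lemma 7 finishes the proof. A Hermitian solution suffices: by Lemma 2 its complex conjugate is also a solution, and hence so is its real part.

The separation argument follows the pattern of Rantzer (1996). Put $e=x_o-\bar\zeta(A_ox_o+B_ov)$. Let $\mathcal K$ be the convex hull of the pairs

$$\Big(\operatorname{He}(ex_o^*),\ \ 16\,w_o^\sharp(\zeta)^2|v|^2-|C_ox_o+D_ov|^2\Big),$$

taken over $\zeta\in\mathbb T$ and $|x_o|^2+|v|^2=1$. This set is compact because $w_o^\sharp$ is continuous.

Suppose that $\mathcal K$ misses the closed cone $\{0\}\times(-\infty,0]$. Strict separation gives a Hermitian $N_o$ and $\tau\ge0$ with $\operatorname{tr}(N_oH)+\tau c>0$ for all $(H,c)\in\mathcal K$. By compactness we may increase $\tau$ slightly, so that $\tau>0$. Then $N_o/\tau$ satisfies (18).

It remains to show that $\mathcal K$ cannot meet the cone. If it does, write a common point as a finite convex combination and absorb the square roots of the coefficients into the vectors. Collect the vectors $x_o$ and $v$ as the columns of matrices $X$ and $V$, which are not both zero. Put

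$$U=\operatorname{diag}(\bar\zeta_k),\qquad \Lambda=\operatorname{diag}(w_o^\sharp(\bar\zeta_k)),\qquad Y=(A_oX+B_oV)U.$$

Membership of the cone means that

$$\operatorname{He}((X-Y)X^*)=0,\qquad \|C_oX+D_oV\|_F\ge4\|V\Lambda\|_F.\tag{19}$$

The first relation is equivalent to $(2X-Y)(2X-Y)^*=YY^*$. Hence $2X-Y=YS$ for some unitary $S$, that is,

$$X=(A_oX+B_oV)Z,\qquad Z=\tfrac12(U+US).$$

Since $A_o$ is Schur stable and $\|Z\|\le1$, iteration gives $X=\sum_{k\ge0}A_o^kB_oVZ^{k+1}$. In particular $V\ne0$.

The Markov parameters $D_o$ and $C_oA_o^kB_o$ are the Taylor coefficients of $f(z)=w_o(1/z)$ times $I_p$. Thus $C_oX+D_oV=Vf(Z)$. Lemma 8 gives

$$\|C_oX+D_oV\|_F\le\|V\Lambda\|_F\,\|\Lambda^{-1}f(Z)\|\le\tfrac{15}4\|V\Lambda\|_F,$$

which contradicts (19). ∎

## Appendix D. Proof of Theorem 4

*The bound.* Given Theorem 3, we use the usual sum-and-difference argument (Sandberg, 2010; Borja et al., 2023) at a single frequency. See Du and Benner (2016) for related single-frequency bounds.

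Work in balanced coordinates, with $R=N=\Sigma$. Put $L=I-\bar\zeta A$, $\phi_i=w_i^\sharp(\zeta)$ and $\phi_o=w_o^\sharp(\zeta)$. By Theorem 3,

$$\operatorname{He}(L\Sigma)\succ\phi_i^2BB^T,\qquad \operatorname{He}(\Sigma L)\succ\phi_o^2C^TC.$$

These inequalities pass to leading principal blocks, so the leading blocks of $L$ are invertible. By the triangle inequality it suffices to treat $r=n-1$.

For a unit vector $v$, let $x=L^{-1}Bv$ and $\hat x=(L_{11}^{-1}B_1v,\,0)$. Then $|(G-G_r)(\zeta)v|=|C(x-\hat x)|$. With $e_n$ the last coordinate vector, there is a scalar $\beta$ such that

$$L(x-\hat x)=\beta e_n,\qquad L(x+\hat x)=2Bv-\beta e_n.$$

Put $\delta=2\operatorname{Re}(\bar x_n\beta)$. Testing the second inequality on $x-\hat x$ gives $\phi_o^2|C(x-\hat x)|^2\le\sigma_n\delta$. Testing the first on $y=\Sigma^{-1}(x+\hat x)$ gives

$$\delta/\sigma_n\le4|B^Ty|-\phi_i^2|B^Ty|^2\le4/\phi_i^2.$$

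Hence $\phi_o\phi_i|C(x-\hat x)|\le2\sigma_n$, which proves (7).

*The converse.* Fix $\zeta_0=e^{j\omega_0}\ne\pm1$. For $0<\rho<1$, take $r=1$ and

$$A=\rho\begin{bmatrix}\cos\omega_0&-\sin\omega_0\\ \sin\omega_0&\cos\omega_0\end{bmatrix},\qquad B=C^T=\begin{bmatrix}\sqrt{1-\rho}\\0\end{bmatrix},\qquad D=0.\tag{20}$$

Pad $B,C,D$ with zeros if there are more inputs or outputs. Put $k_\rho(\omega)=(1-\rho)/(1-\rho\cos\omega)$. The matrix $A$ has the orthonormal eigenvectors $(1,\pm j)/\sqrt2$. By a Schur complement, $cI\in\mathcal N[4w_o^\sharp]$ exactly when

$$c>\max_\omega\ 4\,w_o^\sharp(e^{j\omega})^2\big(k_\rho(\omega-\omega_0)+k_\rho(\omega+\omega_0)\big).$$

We have $k_\rho\le k_\rho(0)=1$, and $k_\rho\to0$ uniformly away from $2\pi\mathbb Z$ as $\rho\to1$. By Lemma 2, the maximum tends to $4w_o^\sharp(\zeta_0)^2$. The same computation applies to $\mathcal R[4w_i^\sharp]$. Theorem 3 thus provides feasible $R,N$, both multiples of $I$, with

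$$\gamma(R,N)\to8\,w_o^\sharp(\zeta_0)\,w_i^\sharp(\zeta_0)\qquad(\rho\to1).\tag{21}$$

For this pair, (20) is balanced up to a scalar factor, and

$$G(z)=\frac{1-\rho}2\Big(\frac1{z-\rho\zeta_0}+\frac1{z-\rho\bar\zeta_0}\Big),\qquad G_1(z)=\frac{1-\rho}{z-\rho\cos\omega_0}.$$

So $|G(\zeta_0)-G_1(\zeta_0)|\to1/2$, and (21) gives $\varphi(\zeta_0)\le16\,w_o^\sharp(\zeta_0)w_i^\sharp(\zeta_0)$. Continuity extends this to $\zeta_0=\pm1$. ∎

## Appendix E. Proof of Theorem 5

Let $N\in\mathcal N$, $c=\min w_o^\sharp$ and $X=(I-\bar\zeta A)^{-1}$. Theorem 3 and a congruence give

$$X^*N+NX\succeq c^2X^*C^TCX.$$

Integrating over $\mathbb T$ yields $2N\succeq c^2Q_0$. Dually, $2R\succeq(\min w_i^\sharp)^2P_0$. Monotonicity of $\gamma$ and Lemma 2 give (8). Proposition 1 then gives the upper bound in (9).

For the plant (20), both ordinary Gramians tend to $I/4$ as $\rho\to1$. Indeed, in the eigenbasis of $A$ their diagonal entries are $1/(2+2\rho)$ and their off-diagonal entries are $O(1-\rho)$. Hence $\gamma_0\to1/2$. By Proposition 1 and (21),

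$$\Gamma\ge\frac{\|w_o\|_\infty\|w_i\|_\infty}{16\,w_o^\sharp(\zeta_0)w_i^\sharp(\zeta_0)}.$$

Taking the supremum over $\zeta_0\ne\pm1$ and using continuity gives the lower bound in (9). In the two special cases, $\min(w_o^\sharp w_i^\sharp)=(\min w_o^\sharp)(\min w_i^\sharp)$. ∎

## Appendix F. Proof of Theorem 6

Put $\kappa=t/2$ and $z=(1+j\kappa\omega)/(1-j\kappa\omega)$. Then

$$d\mu(z)=\frac{\kappa\,d\omega}{\pi(1+\kappa^2\omega^2)},\qquad |z-\zeta|^2=\frac{4\kappa^2(\omega-\nu)^2}{(1+\kappa^2\omega^2)(1+\kappa^2\nu^2)}.$$

Substitution in (5) gives (10). At $\zeta=-1$, the measure $d\mu/|z-\zeta|^2$ equals $t\,d\omega/(8\pi)$.

*Part 1.* Only the prefactor in (10) depends on $t$. Its minimum is $\nu$, attained at $t=2/\nu$.

*Part 2.* For $t=2/\nu$ and $\lambda=c/\sqrt\nu$ with $c>0$, inequality (10) reads

$$\frac1{2\pi}\int_{\mathbb R}\frac{\nu^2}{(\omega-\nu)^2}\Big(|w(j\omega)|-\frac c{\sqrt\nu}\Big)_+^2d\omega\le c^2.$$

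Since $|w(j\omega)|=O(1/|\omega|)$, the integrand is supported on $|\omega|=O(\sqrt\nu)$. There the first factor tends to 1 uniformly. By monotone convergence, the left side tends to $\|w\|_{H_2}^2$. For large $\nu$, the inequality therefore holds if $c>\|w\|_{H_2}$ and fails if $c<\|w\|_{H_2}$.

*Part 3.* Let $P_c,Q_c$ be the CT Gramians. The DT Gramians are $tP_c$ and $Q_c/t$, and the peaks of the weights do not depend on $t$. By Proposition 1, neither does $\gamma_b^\star$.

The matrices $\pm A-I$ are Hurwitz. Let $N_\pm$ and $R_\pm$ solve

$$\operatorname{He}(N_\pm(I\mp A))=C^TC,\qquad \operatorname{He}((I\mp A)R_\pm)=BB^T.$$

Apply Theorem 3 at $\zeta=\pm1$. By monotonicity of Lyapunov equations, $N\succeq w_o^\sharp(\pm1)^2N_\pm$ and $R\succeq w_i^\sharp(\pm1)^2R_\pm$. With (4), this gives

$$w_o^\sharp(\pm1)\,w_i^\sharp(\pm1)\,\gamma(R_\pm/t,\,tN_\pm)\le\gamma_{eb}^\star(t)\le\gamma_b^\star.\tag{22}$$

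A congruence with $E$ shows that $Y_\pm=tN_\pm$ satisfy

$$
\begin{aligned}
-A_c^TY_+-Y_+A_c+t\,A_c^TY_+A_c&=C_c^TC_c,\\
-A_c^TY_--Y_-A_c+(4/t)\,Y_-&=C_c^TC_c.
\end{aligned}
$$

The CT Lyapunov operator is invertible. Hence $tN_+\to Q_c$ as $t\to0$, and $tN_-\to Q_c$ as $t\to\infty$. Dually, $R_\pm/t\to P_c$ in the same limits.

For $\lambda<\|w\|_\infty$, the integral in (5) is a positive, possibly infinite, multiple of $1/t$ at $\zeta=1$, and of $t$ at $\zeta=-1$. So $w^\sharp(1)\to\|w\|_\infty$ as $t\to0$, and $w^\sharp(-1)\to\|w\|_\infty$ as $t\to\infty$. In each limit, the left side of (22) with the corresponding sign tends to $\gamma_b^\star$. ∎
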